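# Hierarchical Beamforming: Lower Bounds and Order-Optimal Algorithms for Slot-Level Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical beamforming the beams form a tree, and no beam may be active together with one of its ancestors. We study the deficit of a slot-by-slot schedule: the largest number of slots by which a beam falls short of its allocated share over any time window. We prove that every tree has a proportionally fair allocation for which all schedules have deficit $\Omega(\ln\beta)$, where $\beta$ is the largest number of leaves of a binary subtree. For fixed allocations that leave a capacity margin $\varepsilon\in[0,1/2]$, the optimal worst-case deficit has order $1+\ln\min\{\beta,1/\varepsilon\}$. For allocations revealed slot by slot to a deterministic scheduler, we find the optimal order on every tree, both at full load and at any constant margin. On the complete $d$-ary tree of height $h$ at full load, the optimal worst-case deficit lies between $(1-2/\sqrt d)h$ and $h$ in both settings.

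## 1 Introduction

A hierarchical codebook arranges the beams of a cell in a tree, with wide beams near the root and narrow ones near the leaves. Floquet, Combes and Altman [1] showed that the $\alpha$-fair share of time of each beam can then be computed in linear time. To implement these shares, they draw an admissible set of beams independently in every slot. This is correct on average, but a beam with a share strictly between 0 and 1 deviates from it by order $\sqrt t$ slots after $t$ slots. We ask how far this implementation can be improved.

The answer is known for several simpler constraints. When one user is served per slot, Tijdeman [2] showed that fixed shares can be followed to within one slot; see [3] for a weighted extension. The same holds for several identical servers [4] and, by recent work of Mendoza-Cadena, Merino, Nielsen and Schewior [5], for all matroids. Shares revealed online lead to the cup game. Its optimal backlog is logarithmic in the number of users for one server [6, 7], and at most logarithmic for matroids [8]. However, admissible sets of beams fail to form a matroid as soon as one beam has two children.

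For general independence systems, [5] constructs instances where some user must wait a logarithmic multiple of its nominal period. Trees have no such instances (see Section 5), so a lower bound needs a different mechanism. The closest one is Schmidt's theorem on irregularities of distribution [9], which essentially corresponds to a comb-shaped codebook. Our lower bounds adapt his induction on oscillations over growing windows (see also [10]) to arbitrary trees. Maga's logarithmic discrepancy bound for arbitrary planar measures [11] is an offline relative of the comb case of our online algorithm.

In this article we show that no deficit guarantee holds uniformly over codebooks at full load, and we identify the parameters that govern the deficit. Let $h\ge1$ be the height of the tree. Let $\beta$ and $\nu$ be the largest numbers of leaves and of vertices of a binary subtree. On every tree, the optimal worst-case deficit has the following order.

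| | full load | constant margin $\varepsilon\in(0,1/2]$ |
|---|---|---|
| fixed allocation | $1+\ln\beta$ | $1$ |
| online, deterministic scheduler | $\ln\nu$ | $\ln(h+1)$ |

In the first row we also obtain the dependence on $\varepsilon$. At full load, the supremum over trees of height $h$ is exactly $h$ in both rows.

Section 2 sets up the model and Section 3 proves the lower bounds for fixed allocations. Sections 4 and 5 give matching algorithms, at full load and with a margin. Section 6 collects the optimal orders and gives examples, and Section 7 concludes.

## 2 The model

### 2.1 Codebook and allocations

The codebook is a finite rooted tree $G=(V,E)$ of height $h\ge1$. As in [1], $\mathcal A(v)$ denotes the set of strict ancestors of beam $v$, and $\bar{\mathcal A}(v)=\mathcal A(v)\cup\{v\}$. The set $\mathcal Z\subset\{0,1\}^V$ of admissible activations consists of the sets of beams in which none is an ancestor of another.

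For $\varepsilon\in[0,1/2]$, the allocations with margin $\varepsilon$ are
$$
\Gamma_\varepsilon=\Big\{\boldsymbol\gamma\ge0:\ \sum_{u\in\bar{\mathcal A}(v)}\gamma_u\le1-\varepsilon\ \text{ for all }v\in V\Big\}.
$$
By [1, Proposition 1], $\Gamma_0$ is the convex hull of $\mathcal Z$. We refer to $\varepsilon=0$ as full load.

### 2.2 Schedules and deficit

Given target allocations $\boldsymbol\gamma(1),\boldsymbol\gamma(2),\dots$, the *deficit* of a schedule $\mathbf z(1),\mathbf z(2),\dots\in\mathcal Z$ is
$$
D=\sup_{v\in V}\ \sup_{0\le s\le t}\ \sum_{\tau=s+1}^t\big(\gamma_v(\tau)-z_v(\tau)\big).
$$
Equivalently, $D=\sup_{v,t}q_v(t)$, where $q_v(0)=0$ and
$$
q_v(t)=\max\{0,\ q_v(t-1)+\gamma_v(t)-z_v(t)\}.\tag{1}
$$
Thus $D$ is the buffer size needed when each beam receives traffic at its allocated rate. We consider two quantities.

- $D^{\rm fix}(G,\varepsilon)$ is the supremum, over constant targets $\boldsymbol\gamma\in\Gamma_\varepsilon$, of the infimum of $D$ over schedules.
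- $D^{\rm on}(G,\varepsilon)$ is the infimum, over deterministic rules choosing $\mathbf z(t)$ from $\boldsymbol\gamma(1),\dots,\boldsymbol\gamma(t)$, of the supremum of $D$ over target sequences in $\Gamma_\varepsilon$.

The second models shares that are recomputed as flows come and go. We have
$$
1/4\le D^{\rm fix}(G,\varepsilon)\le D^{\rm on}(G,\varepsilon).\tag{2}
$$
For the first inequality, give share $1/4$ to the root and to one child, and note that one of them misses the first slot.

### 2.3 Tree parameters

A *binary subtree* of $G$ is a connected subgraph that contains the root and in which each vertex keeps at most two children. We write $\beta=\beta(G)$ for the largest number of leaves of a binary subtree, and $\nu=\nu(G)$ for the largest number of vertices. Then $\nu\le\beta(h+1)$. We set
$$
\mu=\min\{\beta,1/\varepsilon\},
$$
with $\mu=\beta$ when $\varepsilon=0$.

## 3 Lower bounds for fixed allocations

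### 3.1 Results

The first bound applies to trees of any shape.

**Theorem 1.** *For every $G$ and every $\varepsilon\in[0,1/2]$,*
$$
D^{\rm fix}(G,0)\ge\frac{\log_3\beta-1}{4},\qquad D^{\rm fix}(G,\varepsilon)\ge\frac{\log_2\mu}{30}-2.
$$

On complete trees the constant improves, and it becomes sharp as the degree grows.

**Theorem 2.** *If $G$ is the complete $d$-ary tree of height $h$, with $d\ge2$, then*
$$
D^{\rm fix}(G,0)\ge h\,\max\Big\{\frac{d-1}{2d},\ 1-\frac2{\sqrt d}\Big\}.
$$

The proofs bound the deficit of every schedule, so they also apply to each realization of a randomized scheduler. The idea is that a leaf absorbs the rounding errors of all its ancestors. When these errors evolve on different time scales, an ancestor cannot offset them in all of its branches at once.

### 3.2 Two lemmas on oscillations

Fix a rational $\boldsymbol\gamma\in\Gamma_\varepsilon$ and a schedule with finite deficit $D$. The vector $\mathbf q(t)$ takes finitely many values, so it repeats. Repeating forever the block of slots between two equal values gives sequences $\mathbf z(t)\in\mathcal Z$ and $\mathbf q(t)\in[0,D]^V$ that satisfy (1) and have a common period $P$. We work with these sequences throughout the section.

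Let $\bar z_v$ be the mean of $z_v$ over a period. By (1), $\bar z_v\ge\gamma_v$. Define the surplus of $v$ and the total surplus of its ancestors by
$$
x_v(t)=\sum_{\tau=1}^t z_v(\tau)-\gamma_vt,\qquad f_v=\sum_{u\in\mathcal A(v)}x_u.
$$
For an integer interval $J$, let $\operatorname{osc}_Jf=\max_Jf-\min_Jf$. If $f$ has $P$-periodic increments, its mean oscillation at scale $T$ is
$$
O_T(f)=\frac1P\sum_{s=0}^{P-1}\operatorname{osc}_{[s,s+T]}f.
$$
This is a seminorm in $f$, invariant under time shifts and nondecreasing in $T$. Bounding the oscillation by the sum of the absolute increments gives
$$
O_T(x_v)\le T(\bar z_v+\gamma_v).\tag{3}
$$

**Lemma 1.** *If $\sum_{v\in\bar{\mathcal A}(\ell)}\gamma_v=1-\varepsilon$, then*
$$
\sum_{v\in\bar{\mathcal A}(\ell)}(\bar z_v-\gamma_v)\le\varepsilon\qquad\text{and}\qquad O_T(f_\ell)\le D+2\varepsilon T\quad\text{for all }T.
$$

*Proof.* At most one beam of $\bar{\mathcal A}(\ell)$ is active in a slot, which gives the first claim. Let
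$$
\omega(t)=\varepsilon+[q_\ell(t)-q_\ell(t-1)]-[f_\ell(t)-f_\ell(t-1)].
$$
By (1), $\omega(t)\ge1-\sum_{v\in\bar{\mathcal A}(\ell)}z_v(t)\ge0$. The mean increment of $q_\ell$ is zero and that of $f_\ell$ is nonnegative, so $\omega$ has mean at most $\varepsilon$. The increments $\varepsilon-\omega(t)$ of $f_\ell-q_\ell$ therefore have mean absolute value at most $2\varepsilon$. Since $O_T(q_\ell)\le D$, the second claim follows. $\square$

**Lemma 2.** *Let $f$ and $\varphi$ have $P$-periodic increments. Let $a\ge2$, $S\ge1$ and $T\ge0$ be integers, and set $T'=T+(a-1)S$. Suppose that, for every $s$, the largest and smallest of the numbers $\varphi(s+iS)$, $0\le i<a$, differ by at least $\kappa>0$. Then*
$$
O_{T'}(f+\varphi)+(a-1)\,O_{T'}(f)\ \ge\ a\,O_T(f)+\kappa-a\,O_T(\varphi).
$$

*Proof.* Fix $s$. Let $J=[s,s+T']$, $s_i=s+iS$ and $J_i=[s_i,s_i+T]\subset J$, and put
$$
e_i=\operatorname{osc}_Jf-\operatorname{osc}_{J_i}f+\operatorname{osc}_{J_i}\varphi\ \ge0.
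$$
Both $\max_Jf-\max_{J_i}f$ and $\min_{J_i}f-\min_Jf$ are at most $\operatorname{osc}_Jf-\operatorname{osc}_{J_i}f$. Evaluating $f+\varphi$ at a maximizer and at a minimizer of $f$ on $J_i$ thus gives
$$
\max_J(f+\varphi)\ge\max_Jf+\varphi(s_i)-e_i,\qquad \min_J(f+\varphi)\le\min_Jf+\varphi(s_i)+e_i.
$$
Use the first inequality with the index maximizing $\varphi(s_i)$, and the second with the index minimizing it. These indices are distinct, so
$$
\operatorname{osc}_J(f+\varphi)\ge\operatorname{osc}_Jf+\kappa-\sum_{i=0}^{a-1}e_i.
$$
Now average over $s$. Each $e_i$ has mean $O_{T'}(f)-O_T(f)+O_T(\varphi)$, which gives the claim. $\square$

### 3.3 Proof of Theorem 1

Let $K\ge32$ be an even integer and $\eta=2/(K-2)$. Let $k\ge1$ satisfy $3^k<\beta$, and suppose for now that $\varepsilon\in\{0,K^{-k}\}$.

**Cutting the tree.** Take a binary subtree $H$ with $\beta$ leaves, and call these leaves terminals. We claim that a connected piece of $H$ with $b\ge2$ terminals has an edge whose removal leaves at least $b/3$ terminals on each side.

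Otherwise, orient every edge away from its side with fewer than $b/3$ terminals, and consider a sink. If the sink is not a terminal, it has at most three neighbours, so the piece has fewer than $b$ terminals. If it is a terminal, it has one neighbour, so $b<1+b/3$. Both are contradictions.

Start from $H$. In each round $j=1,\dots,k$, remove such an edge from each of the $2^{j-1}$ current pieces. Every piece keeps at least $\beta/3^k>1$ terminals, so no removed edge ends at a terminal.

**The allocation.** Give share $K^{-j}$ to the lower endpoint of each edge removed in round $j$. These shares sum to at most $1/(K-2)$. Give each terminal $\ell$ the share $1-\varepsilon-\sum_{v\in\mathcal A(\ell)}\gamma_v>0$, and give 0 to all other beams. This allocation is rational and lies in $\Gamma_\varepsilon$. Consider any schedule with finite deficit $D$. Lemma 1 applies to every terminal.

**One round.** Set $S_j=K^j/2$, $T_0=0$ and $T_j=T_{j-1}+S_j$, so that
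$$
T_{j-1}K^{-j}\le\frac1{2(K-1)}.
$$
Let $\ell,\ell'$ be terminals first separated in round $j$, and let $\varphi=f_{\ell'}-f_\ell$. Then $\varphi$ is a signed sum of the $x_v$ over the symmetric difference $\mathcal W$ of $\mathcal A(\ell)$ and $\mathcal A(\ell')$.

The path from $\ell$ to $\ell'$ stays in one of the pieces left by round $j-1$. It contains no edge removed before round $j$, one edge removed in round $j$, and at most $2^i$ edges removed in round $j+i$. Hence $\mathcal W$ contains one beam of share $K^{-j}$, and its other shares sum to at most
$$
K^{-j}\sum_{i\ge1}(2/K)^i=\eta K^{-j}.
$$
Numbers of activations are integers. So $\varphi(s+S_j)-\varphi(s)$ is within $\eta/2$ of $\mathbb Z+\frac12$, and its absolute value is at least $(1-\eta)/2$. Moreover, by (3) and Lemma 1,
$$
O_{T_{j-1}}(\varphi)\le T_{j-1}\Big(2\sum_{v\in\mathcal W}\gamma_v+2\varepsilon\Big)\le\frac{4+2\eta}{2(K-1)}=\eta.
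$$
Put $g=(1-5\eta)/4$. Lemma 2 with $a=2$ yields
$$
O_{T_j}(f_\ell)+O_{T_j}(f_{\ell'})\ge2\,O_{T_{j-1}}(f_\ell)+2g.\tag{4}
$$

**Induction.** We claim that after round $j$ there is a piece all of whose terminals satisfy $O_{T_j}(f_\ell)\ge jg$. This is clear for $j=0$. Take such a piece for $j-1$. If both of its parts contained a terminal with $O_{T_j}(f_\ell)<jg$, these two terminals would violate (4). This proves the claim, and Lemma 1 gives
$$
D\ge kg-2\varepsilon T_k.
$$

**Choice of parameters.** For the first bound, take $\varepsilon=0$ and $k=\lceil\log_3\beta\rceil-1$, and let $K\to\infty$.

For the second, let $\varepsilon\in[0,1/2]$ be arbitrary. Take $K=32$, so that $g=1/6$, and $k=\lfloor\log_{32}\mu\rfloor$. Then $\varepsilon\le32^{-k}$, and therefore
$$
D^{\rm fix}(G,\varepsilon)\ge D^{\rm fix}(G,32^{-k})\ge\frac k6-\frac{32}{31}\ge\frac{\log_2\mu}{30}-2.
$$
In either case, the claimed bound is trivial if $k<1$, and $3^k<\beta$ holds if $k\ge1$. $\square$

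### 3.4 Proof of Theorem 2

**The allocation.** Fix integers $a,K\ge2$, and define $T_0=0$ and
$$
S_i=K(T_{i-1}+1),\qquad T_i=T_{i-1}+(a-1)S_i,\qquad\delta_i=\frac1{aS_i}.
$$
Then $\sum_i\delta_i\le1/2$. Let $I_j=\{j(d-1)+1,\dots,(j+1)(d-1)\}$.

The root receives share $\delta_1$. In each family of $d$ siblings at depth $j$, with $1\le j<h$, one sibling receives 0 and the others receive the shares $\delta_i$, $i\in I_j$. Each leaf receives the share that makes its path sum to 1. For any schedule with finite deficit $D$, Lemma 1 gives $\bar z_v=\gamma_v$ for all $v$.

**Induction.** Let
$$
g=\frac{(a-1)(d-1)}{a(a+d-2)},\qquad\text{so that}\qquad g=1-\frac1a-\frac{(a-1)g}{d-1}.
$$
We show that for $0\le j\le h$ some beam $v$ of depth $j$ satisfies
$$
O_{T_{j(d-1)}}(f_v)\ge j(g-2/K).
$$
This is clear for $j=0$. Given such a beam $v$ with $j<h$, put $o_i=O_{T_i}(f_v)$. If $u$ is $v$ or a sibling of $v$, then every child $v'$ of $u$ has $f_{v'}=f_v+x_u$.

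Suppose first that $o_{(j+1)(d-1)}-o_{j(d-1)}\ge g$. Then $j\ge1$, because $f_v=0$ at the root. Choose $u$ with share 0. Then $x_u=0$, and $v'$ satisfies the claim.

Otherwise, some $i\in I_j$ has $o_i-o_{i-1}\le g/(d-1)$; when $j=0$ we take $i=1$. Choose $u$ with share $\delta_i$. For $0\le r<a$ we have $x_u(s+rS_i)-x_u(s)\in\mathbb Z-r/a$. These are $a$ distinct multiples of $1/a$, so Lemma 2 applies with $\varphi=x_u$ and $\kappa=1-1/a$. By (3), $a\,O_{T_{i-1}}(x_u)\le2/K$. Hence
$$
O_{T_i}(f_{v'})\ge o_{i-1}-(a-1)(o_i-o_{i-1})+1-\frac1a-\frac2K\ge o_{j(d-1)}+g-\frac2K.
$$
Monotonicity in $T$ completes the induction.

**Choice of parameters.** Apply Lemma 1 at depth $h$ and let $K\to\infty$. We obtain $D^{\rm fix}(G,0)\ge hg$. The choice $a=2$ gives $g=(d-1)/(2d)$. The choice $a=\lceil\sqrt d\rceil$ satisfies $a-1\le\sqrt{d-1}$, and gives
$$
g\ge\frac{1-1/\sqrt d}{1+1/\sqrt{d-1}}\ge1-\frac2{\sqrt d}.\qquad\square
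$$

### 3.5 Proportional fairness

The allocations just constructed for full load are among those computed in [1].

**Proposition 1.** *The bounds on $D^{\rm fix}(G,0)$ in Theorems 1 and 2 remain valid when the target must be the proportionally fair allocation of a finite population of flows.*

*Proof.* Each allocation used at $\varepsilon=0$ is rational, is supported on a subtree $H$, is positive on the leaves of $H$, and sums to 1 along each root-to-leaf path of $H$. Let $L_v$ be the number of leaves of $H$ at or below $v$, and let $\sigma_v=\sum_{u\in\mathcal A(v)}\gamma_u$. Place $n_v=Q\gamma_vL_v$ flows in beam $v$, where $Q$ is a common denominator of the shares.

For $v\in H$, the number of flows at or below $v$ is $QL_v(1-\sigma_v)$. By [1, Section 3], the proportionally fair share of $v$ is $\kappa_v\prod_{u\in\mathcal A(v)}(1-\kappa_u)$, where $\kappa_v$ is $n_v$ divided by this number. Here $\kappa_v=\gamma_v/(1-\sigma_v)$ and the product telescopes to $1-\sigma_v$. The share is therefore $\gamma_v$. $\square$

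## 4 Algorithms at full load

### 4.1 An online scheduler

**Theorem 3.** *For every $G$,*
$$
D^{\rm on}(G,0)\le\min\{h,\ 2\log_2\nu\},
$$
*and this bound is achieved with $\mathcal O(|V|\ln\nu)$ arithmetic operations per slot. Moreover,*
$$
D^{\rm fix}(G,0)\le2\log_2\beta+4.
$$

The scheduler passes units of allocation through a hierarchy of buffers, in the manner of buffer trees [12]. To keep the hierarchy shallow we use heavy paths with weighted splitting, as in [13].

Call a nonnegative vector on a rooted tree $H$ *saturated with mass $c$* if it sums to $c$ along every root-to-leaf path. For a non-leaf vertex $u$ of $H$, let $H^u$ be $H$ without the strict descendants of $u$. Let $\mathcal C(H,u)$ be the set of components left after deleting $u$ and its ancestors from $H$. Vectors on a subtree are extended by zero.

**Lemma 3.** *Let $\mathbf y$ be saturated on $H$ with mass $c$, and let $p$ be its sum over $u$ and the ancestors of $u$ in $H$. Then $\mathbf y=\mathbf y'+\mathbf y''$, where*

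- *$\mathbf y'$ is supported on $H^u$ and is saturated there with mass $p$;*
- *$\mathbf y''$ is supported on the trees of $\mathcal C(H,u)$ and is saturated on each with mass $c-p$.*

*Both vectors are also saturated on $H$, with these masses.*

*Proof.* The restriction of $\mathbf y$ to $C\in\mathcal C(H,u)$ is saturated with some mass $c_C\ge c-p$. On $C$, let $\mathbf y''=\frac{c-p}{c_C}\mathbf y$, or 0 if $c_C=0$. Every root-to-leaf path of $H$ enters exactly one component, so $\mathbf y''$ is saturated on $H$ with mass $c-p$. Thus $\mathbf y'=\mathbf y-\mathbf y''$ is nonnegative and saturated on $H$ with mass $p$. It vanishes below $u$, where $c_C=c-p$. $\square$

A *buffer family* is a collection of connected subtrees of $G$, including $G$ itself. Each member $H$ with at least two vertices comes with a non-leaf *pivot* $u$, such that $H^u$ and all trees of $\mathcal C(H,u)$ are also members. Each such $H$ stores a saturated vector $\mathbf b^H$ of mass 1, initially arbitrary. The *width* of the family is the largest number of non-singleton members that contain a given beam.

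> **Algorithm 1: slot-level scheduling**
>
> In slot $t$, raise the leaf entries of $\boldsymbol\gamma(t)$ to obtain a saturated vector $\tilde{\boldsymbol\gamma}(t)$ of mass 1, and call Push$(G,\tilde{\boldsymbol\gamma}(t))$.
>
> Push$(H,\mathbf y)$:
> 1. If $H$ is a single beam, activate it and return.
> 2. Split $\mathbf b^H+\mathbf y=\mathbf y'+\mathbf y''$ at the pivot $u$ by Lemma 3. The masses are $p$ and $2-p$.
> 3. If $p\ge1$, set $\mathbf r=\mathbf y'/p$ and call Push$(H^u,\mathbf r)$.
> 4. Otherwise, set $\mathbf r=\mathbf y''/(2-p)$ and call Push$(C,\mathbf r|_C)$ for each $C\in\mathcal C(H,u)$.
> 5. Set $\mathbf b^H\leftarrow\mathbf b^H+\mathbf y-\mathbf r$.

### 4.2 Proof of Theorem 3

**The deficit is at most the width.** In both branches, $\mathbf r$ is saturated with mass 1 and $\mathbf r\le\mathbf b^H+\mathbf y$. So every buffer stays saturated with mass 1, and its entries stay in $[0,1]$. No beam of one tree of $\mathcal C(H,u)$ is an ancestor of a beam of another. By induction on $|H|$, the activated set is admissible.

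Summing step 5 over all calls in a slot gives
$$
\tilde{\boldsymbol\gamma}(t)-\mathbf z(t)=\sum_H\big(\mathbf b^H(t)-\mathbf b^H(t-1)\big).
$$
This telescopes over any window. Since $\boldsymbol\gamma\le\tilde{\boldsymbol\gamma}$, the deficit is at most the width. Each member $H$ is called at most once per slot, at cost $\mathcal O(|H|)$. So a slot costs $\mathcal O(|V|)$ times the width.

**Width $h$.** Always pivot at the root of $H$. The non-singleton members are then the full subtrees rooted at non-leaf beams, and a beam lies in at most $h$ of them.

**Width $2\log_2\nu$.** Let $w(v)$ be the value of $\nu$ for the subtree rooted at $v$. It equals 1 plus the two largest values of $w$ among the children of $v$, with missing children counted as 0. For each non-leaf beam, call one child with the largest $w$ heavy and the others light. A light child $c$ and the heavy child $v'$ of $v$ satisfy
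$$
w(v)-w(v')\ge w(c),\qquad w(v)\ge2w(c).\tag{5}
$$

Consider a maximal path $v_1,\dots,v_n$ in which $v_{i+1}$ is the heavy child of $v_i$. Let $H[l,r]$ consist of $v_l,\dots,v_r$ and the full subtrees of the light children of $v_l,\dots,v_{r-1}$. Give it the weight $w(v_l)-w(v_r)$. The tree $H[1,n]$ is the full subtree at $v_1$.

For $l<r$, pivot at $v_i$, where $i$ is the largest index in $[l,r)$ with $w(v_i)\ge(w(v_l)+w(v_r))/2$. This produces $H[l,i]$, $H[i+1,r]$ and some full subtrees of light children. The first two are disjoint, and each has at most half the weight of $H[l,r]$. Starting from $G$, this rule generates a buffer family. A subtree that is generated several times has a single buffer.

Fix a beam $v$. The members that come from one heavy path and contain $v$ are nested. Their weights start below $w(v_1)$ and at least halve at each step. There are two cases.

- The beam $v$ lies in the subtree of a light child $c$ of the path. By (5), all these weights are at least $w(c)$, and the number of members is at most $1+\log_2\frac{w(v_1)}{w(c)}\le2\log_2\frac{w(v_1)}{w(c)}$.
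- The beam $v$ lies on the path. Non-singleton members have weight at least 1. There are none if $w(v_1)=1$, and at most $1+\log_2w(v_1)\le2\log_2w(v_1)$ otherwise.

In the first case $c$ starts the next heavy path on the way to $v$. The bounds therefore telescope to $2\log_2\nu$. Using the narrower of the two families proves the online claims.

**Fixed allocations.** Contract every edge from a beam to its only child, adding up the shares. In the resulting tree $\hat G$, every non-leaf vertex has at least two children and $\beta(\hat G)=\beta$. Hence $\nu(\hat G)\le2\beta-1$, and Algorithm 1 schedules $\hat G$ with deficit $\hat D\le2\log_2\beta+2$.

Tijdeman's theorem [2] states that, for any finite probability vector $(p_v)$, there is a sequence in which each $v$ occurs within 1 of $p_vN$ times among the first $N$ terms, for every $N$. For each merged vertex of total share $\hat\gamma>0$, distribute its slots by such a sequence with $p_v=\gamma_v/\hat\gamma$. In a window of $T$ slots, beam $v$ then receives at least
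$$
p_v(\hat\gamma T-\hat D)-2\ge\gamma_vT-\hat D-2
$$
slots, which proves the last claim. $\square$

## 5 Algorithms with a capacity margin

A constant margin removes the dependence on branching. For online targets, a dependence on the height remains.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $G$ and $\varepsilon\in(0,1/2]$:*

*(i) $D^{\rm fix}(G,\varepsilon)\le2\log_2(1/\varepsilon)+6$;*

*(ii) $\frac14\ln(h+1)\le D^{\rm on}(G,\varepsilon)\le C\varepsilon^{-2}\ln(h+1)$.*

Part (ii) is proved in the appendix. Its lower bound is the classical one for the cup game [6, 7].

*Proof of (i).* Let $\psi(t)\in[0,1)$ be the van der Corput sequence [14], obtained by reflecting the binary digits of $t-1$ about the binary point. It visits a dyadic interval of length $2^{-i}$ exactly once every $2^i$ slots. In any $T$ consecutive slots it therefore makes at least $2^{-i}T-1$ visits.

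Let $\sigma_v=\sum_{u\in\mathcal A(v)}\gamma_u$, and activate $v$ whenever $\psi(t)$ lies in
$$
J_v=\Big[\frac{\sigma_v}{1-\varepsilon},\ \frac{\sigma_v+\gamma_v}{1-\varepsilon}\Big)\subset[0,1).
$$
A beam and any of its ancestors have disjoint intervals, so this schedule is admissible.

Suppose that $J_v$ has length $L>0$, and choose $2^{-i}\in(\varepsilon L/4,\varepsilon L/2]$. The dyadic intervals of length $2^{-i}$ inside $J_v$ have total length at least $(1-\varepsilon)L=\gamma_v$. Merge them into maximal dyadic intervals. There are at most two of each length, and at most $\log_2(4/\varepsilon)+1$ lengths. Each loses at most one visit in any window, which gives the bound. $\square$

The same schedule is defined for $\varepsilon=0$. There $J_v$ contains a dyadic interval of length at least $\gamma_v/4$, so activations of $v$ are at most $4/\gamma_v$ slots apart. The lower bounds of Section 3 thus come from accumulated small delays, and could not be derived from a single long wait as in [5].

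## 6 Optimal deficit and examples

**Corollary 1.** *For every tree $G$ of height $h\ge1$:*

*(i) $D^{\rm fix}(G,\varepsilon)=\Theta\big(1+\ln\min\{\beta,1/\varepsilon\}\big)$ for $\varepsilon\in[0,1/2]$, with absolute constants;*

*(ii) $D^{\rm on}(G,0)=\Theta(\ln\nu)$, with absolute constants;*

*(iii) $D^{\rm on}(G,\varepsilon)=\Theta(\ln(h+1))$ for $\varepsilon\in(0,1/2]$, with constants depending only on $\varepsilon$.*

*Furthermore, over all trees of height $h$, the suprema of $D^{\rm fix}(G,0)$ and $D^{\rm on}(G,0)$ both equal $h$.*

*Proof.* Part (i) follows from (2) and Theorems 1, 3 and 4(i). Part (iii) is Theorem 4(ii). By (2), (i) and (iii), $D^{\rm on}(G,0)$ is at least a constant times $\ln\beta+\ln(h+1)\ge\ln\nu$. Together with Theorem 3, this gives (ii). The last claim follows from Theorem 3 and from Theorem 2 with $d\to\infty$. $\square$

The table gives the resulting orders for four codebooks, with $n,d\ge2$. A comb is a line of $n$ beams, each with one additional leaf.

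| codebook | fixed, full load | online, full load | online, constant margin |
|---|---|---|---|
| root with $n$ leaves | $1$ | $1$ | $1$ |
| line of $n$ beams | $1$ | $\ln n$ | $\ln n$ |
| comb | $\ln n$ | $\ln n$ | $\ln n$ |
| complete $d$-ary tree | $h$ | $h$ | $\ln(h+1)$ |

Neither large degree nor large height alone makes fixed allocations hard to schedule. The cause is repeated branching. On complete trees at full load, knowing the allocation in advance improves the worst-case deficit by at most a factor of 4, and this factor tends to 1 as the degree grows.

## 7 Conclusion

We have determined the order of the best worst-case service guarantee for a slotted implementation of hierarchical beamforming. The unbounded deficit of independent sampling can be replaced by $\min\{h,2\log_2\nu\}$, even when the allocation changes in every slot. This is optimal for deterministic online schedulers up to a constant factor on every tree. A deficit of order $\ln\beta$ is already unavoidable for some fixed proportionally fair allocation.

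The lower bounds use shares of very different magnitudes, and typical allocations may be easier to follow. We have not determined the joint dependence of $D^{\rm on}(G,\varepsilon)$ on the tree and on a margin that tends to zero.

## Appendix: Proof of Theorem 4(ii)

**Lower bound.** Start with the $h+1$ beams of a longest root-to-leaf path. When $i\ge2$ of them remain, give each the share $(1-\varepsilon)/i$ for one slot. At most one of them is activated. Discard that one, or an arbitrary one if none is activated. The last remaining beam has never been activated, so the deficit is at least
$$
(1-\varepsilon)\sum_{i=2}^{h+1}\frac1i\ge\frac14\ln(h+1).
$$

**The scheduler.** Set
$$
n=h+1,\qquad\lambda=\tfrac15\ln(1+\varepsilon/2),\qquad B=\frac{\ln(2n^2)}{\lambda},\qquad R=\lceil4B/\varepsilon\rceil.
$$
Divide time into frames of $R$ slots, and leave the first frame idle. Each beam keeps a counter $c_v$, initially 0.

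At the end of a frame, let $y_v$ be the total target of $v$ during that frame, and let $\theta_v=y_v-\lfloor y_v\rfloor$. Call $\lfloor c_v\rfloor$ the class of $v$. If the class is less than 3, put $m_v=0$. Otherwise put
$$
M_v=1+\Big\lceil(1+\varepsilon/2)\sum_{u\in\bar{\mathcal A}(v):\,\lfloor c_u\rfloor=\lfloor c_v\rfloor}\theta_u\Big\rceil,\qquad m_v=M_v-M_{v'}.
$$
Here $v'$ is the nearest strict ancestor of the same class, and $M_{v'}=0$ if there is none.

Grant each beam $\lfloor y_v\rfloor+m_v$ slots in the next frame, and then update all counters by $c_v\leftarrow c_v+\theta_v-m_v$. Since $0\le m_v\le3$, the counters stay nonnegative.

On any root-to-leaf path, the sums over the beams of a nonempty class $j\ge3$ satisfy
$$
1\le\sum m_v-(1+\varepsilon/2)\sum\theta_v\le2.\tag{6}
$$

**The counters stay below $B$.** Fix a root-to-leaf path and let $\Phi=\sum e^{\lambda c_v}$, summed over its beams. In an update, a beam of class $j\ge3$ changes $\Phi$ by at most
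$$
\lambda\theta_ve^{\lambda(j+2)}-\lambda m_ve^{\lambda(j-3)}=\lambda e^{\lambda(j-3)}\big((1+\varepsilon/2)\theta_v-m_v\big).
$$
By (6), each nonempty class $j\ge3$ contributes at most $-\lambda e^{\lambda(j-3)}$. The beams of lower classes together contribute at most $n\lambda e^{4\lambda}\le5n\lambda/4$.

So $\Phi$ does not increase if some nonempty class has $e^{\lambda(j-3)}\ge5n/4$. If no class does, every term of $\Phi$ is at most $(5/4)^2n\le2n$ after the update. Since initially $\Phi\le n$, we always have $\Phi\le2n^2$, and hence $c_v\le B$.

**The grants fit in a frame.** There are at most $B$ classes $j\ge3$. By (6), the grants along any root-to-leaf path total at most
$$
(1+\varepsilon/2)(1-\varepsilon)R+2B\le(1-\varepsilon/2)R+2B\le R.
$$
Each beam can therefore use a block of slots that starts right after the blocks of its ancestors. This schedule is admissible.

**The deficit.** Over any run of consecutive frames, the targets of a beam exceed the resulting grants by the change in its counter, which is at most $B$. Given a window, consider all complete frames in it except the last. Their grants are served inside the window, and at most $3R$ slots of the window lie outside these frames. Thus
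$$
D\le B+3R=\mathcal O\big(\varepsilon^{-2}\ln(h+1)\big).\qquad\square
$$
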